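# On the Hellinger Risk of a Penalized Likelihood Density Estimator under Arbitrary Random Censoring

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: maximum penalized likelihood, censored data, Kaplan-Meier estimator, Hellinger distance, bandwidth selection, minimax rate.

## Abstract

The penalized likelihood density estimator of Klonias and Wierman (1985) is studied under independent right censoring. For every density, censoring law, sample size and bandwidth, we determine its squared Hellinger risk on the whole half-line, up to absolute constant factors and one additive term. That term is the probability of surviving beyond the time at which the expected number at risk falls below one. A bandwidth computed from the data matches the best deterministic bandwidth to the same precision. Suppose that the root-density has smoothness $s\le2$, the lifetime has a moment of order $\tau$, and the inverse probability of escaping censoring has a moment of order $\gamma$. The squared loss is then $O(n^{-1/(1+1/(2s)+1/\tau+1/\gamma)})$, in mean and almost surely. This rate is minimax over the corresponding classes of sufficiently large radius.

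## 1. Introduction

Under random censorship, the information about a lifetime density $f$ decreases toward the right tail at an unknown speed. Smoothed versions of the estimator $\hat F$ of Kaplan and Meier (1958) are therefore usually analyzed on an interval which excludes that tail. We analyze one of them on the whole half-line, with no restriction on $f$ or on the censoring law $G$.

For complete data, Good and Gaskins (1971) proposed to penalize the log-likelihood by the Fisher information. DeMontricher, Tapia and Thompson (1975) showed that the maximizer is an exponential spline. Eggermont and LaRiccia (1999) compared it with a kernel estimator, and obtained kernel-type $L_1$ rates and upper bounds in the Hellinger distance. Minimax Hellinger rates under smoothness and tail conditions were found by Sart (2024). For kernel estimators, Devroye and Lugosi (1996) gave a bandwidth which is asymptotically within a constant factor of the best in $L_1$ for every density, and Goldenshluger and Lepski (2011) proved oracle inequalities in $L_p$.

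For censored data, Marron and Padgett (1987) and Brunel and Comte (2005) studied data-based smoothing under quadratic losses which are weighted or restricted to an interval. Klonias and Wierman (1985) estimated $v=f^{1/2}$ by the maximizer of

$$n\int\log u^2\,d\hat F-\alpha\int (u')^2\qquad\text{subject to }\int u^2=1,\ u\ge0. \tag{1.1}$$

Their main result, Theorem 3.3, assumes that $f$ has finite Fisher information and that $f'$ has finitely many sign changes. It gives $\|u-v\|_2=O(n^{-d})$ in two cases:

(a) in probability for $d<\frac16-\frac1{3\tau}$, if $f$ has a moment of order $\tau>2$ and $\int f/(1-G)<\infty$;

(b) almost surely for $d<\frac16$, if the support of $f$ ends strictly before that of $G$.

In (a) we take the integral over the whole support of $f$, since $f$ is not identifiable beyond the support of $G$.

We replace these bounds by a two-sided one. If $u_h$ is the estimator with bandwidth $h$, then, with absolute constants,

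$$E\|u_h-v\|_2^2+\varepsilon_n\ \asymp\ \omega(h)^2+\int_0^\infty\min\Big\{f,\ \frac1{nh(1-G)}\Big\}.$$

Here $\omega$ is the second $L_2$ modulus of smoothness of the even extension of $v$, and $\varepsilon_n$ is the term described in the abstract. It equals $1/n$ for complete data, and it cannot be omitted in general. We also construct a bandwidth $\hat h$ which attains the infimum of the right side within a constant factor. We know of no earlier form of the lower bound or of this oracle property, even for complete data.

With $\hat h$, the Hellinger distance is $O(n^{-\tau/(5\tau+2)})$ in case (a) and $O(n^{-1/3})$ in case (b). Both rates hold in mean and almost surely, and both are minimax. Any $\tau>0$ is allowed, and the condition on sign changes is not needed. They belong to a scale of minimax rates in which censoring enters the exponent. For complete data, rates of this kind are already in Sart (2024).

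Section 2 defines the estimator and the bandwidth. The main theorems are stated and proved in Section 3, using analytic and probabilistic lemmas which are established in Section 4.

## 2. Formulation of the Estimator

**The Random Censorship Model:** The lifetimes $X_i$ are i.i.d. with density $f$ on $\mathbb R_+$ and law $F$. The censoring times $Y_i\in(0,\infty]$ are i.i.d. with arbitrary law $G$, independently of the lifetimes. We observe $Z_i=X_i\wedge Y_i$ and $\delta_i=1\{X_i\le Y_i\}$ for $i\le n$. Put

$$S(t)=P(X_1>t),\quad \bar G(t)=P(Y_1\ge t),\quad y(t)=nS(t)\bar G(t),\quad c(t)=\frac1{n\bar G(t)}.$$

The number at risk, $R(t)=\#\{i:Z_i\ge t\}$, has mean $y(t)$. Let $N(t)$ count the uncensored observations up to time $t$, and let $\hat S(t)=\prod_{s\le t}(1-N\{s\}/R(s))$. The Kaplan-Meier measure $\hat F$ has mass $\hat S(t-)/R(t)$ at each uncensored observation $t$. Its total mass is at most one.

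We write $\|\cdot\|$ and $\|\cdot\|_I$ for the norms of $L_2(\mathbb R_+)$ and $L_2(I)$, and $\mathcal P_h$ for the partition into cells $[jh,(j+1)h)$, $j\ge0$. For finite measures, $|\mu|$ is the total mass and $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The letter $C$ denotes absolute constants, whose values may change.

**The Optimization Problem:** Give the Sobolev space $H^1=H^1(\mathbb R_+)$ the inner product $\langle w,\eta\rangle_h=\int w\eta+h^2\int w'\eta'$, with norm $\|\cdot\|_h$. Its reproducing kernel is

$$k_h(x,t)=(2h)^{-1}\{e^{-|x-t|/h}+e^{-(x+t)/h}\}.$$

For a finite measure $\mu\ne0$, let $w_\mu\in H^1$ be the positive solution of

$$\langle w_\mu,\eta\rangle_h=\int\frac{\eta}{w_\mu}\,d\mu\qquad\text{for all }\eta\in H^1. \tag{2.1}$$

Put $w_0=0$, and note that $w_{a^2\mu}=aw_\mu$ for $a\ge0$. The estimator is

$$u_h=w_{\hat F}/\|w_{\hat F}\|,$$

with $u_h=0$ if every observation is censored. Equation (2.1) is the stationarity condition for the concave Lagrangian of (1.1), after rescaling. Thus $u_h$ solves (1.1), with multiplier $\lambda=n\|w_{\hat F}\|^2$ and $\alpha=\lambda h^2$. This is the half-line estimator of Klonias and Wierman, with their parameter $h$.

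**Existence and Uniqueness:**

**Proposition 2.2:** Equation (2.1) has exactly one positive solution for each finite $\mu\ne0$.

*Proof.* Lemma 4.1 applies to any positive solutions, and gives uniqueness. If $\mu$ has finite support, maximize the strictly concave, coercive functional $\int\log w^2d\mu-\|w\|_h^2$ over the functions which are positive at the atoms. The maximizer satisfies (2.1), and the choice $\eta=k_h(x,\cdot)$ shows that it is positive everywhere.

In general, take finitely supported $\mu_j$ whose distribution functions converge uniformly to that of $\mu$. By tightness and Lemma 4.1(c), $w_{\mu_j}$ is Cauchy in $H^1$. Its limit $w$ satisfies $\|w\|_h^2=|\mu|$ and $|w'|\le w/h$, so it is positive. Equation (2.1) passes to the limit for compactly supported $\eta$. Increasing cutoffs extend it to $\eta\ge0$, and linearity to all $\eta$. $\square$

**Choice of the Bandwidth:** Let $\mathcal H=\{2^j:j\in\mathbb Z\}$. We measure the noise by adding up the largest Kaplan-Meier jump in each cell:

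$$\hat V(h)=\sum_{I\in\mathcal P_h}\max_{t\in I}\hat F\{t\}.$$

For a constant $\kappa\ge1$ and $h\in\mathcal H$, put

$$\mathrm{Cr}(h)=\sup_{h'\in\mathcal H,\ h'\le h}\big\{\|u_h-u_{h'}\|^2-\kappa\hat V(h')\big\}_++\kappa\hat V(h). \tag{2.3}$$

Let $\hat h$ be the first element, in a fixed enumeration of $\mathcal H$, with $\mathrm{Cr}(\hat h)\le\inf\mathrm{Cr}+1/n$. The comparison scheme follows Goldenshluger and Lepski (2011). The penalty $\hat V$ adapts it to Hellinger loss and to censoring.

## 3. Consistency and Rates of Convergence

**Assumptions:** Extend functions evenly to $\mathbb R$, and write $\nabla_ag(t)=g(t+a)-2g(t)+g(t-a)$. Define

$$\omega(h)=\sup_{0<a\le h}\|\nabla_av\|,\qquad V(h)=\int_0^\infty\min\{f,c/h\},\qquad \mathcal R_n(h)=\omega(h)^2+V(h),$$

$$t_n=\max\{t:y(t)\ge1\},\qquad\varepsilon_n=S(t_n).$$

Theorems 3.4 and 3.8 require only the model of Section 2. For explicit rates we use the following conditions, where $0<\tau,\gamma\le\infty$ and $0<s\le2$. An infinite exponent denotes an essential supremum.

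B1: $(EX_1^\tau)^{1/\tau}\le B$.

B2: $(E\,\bar G(X_1)^{-\gamma})^{1/\gamma}\le B$.

B3: $\omega(h)\le Bh^s$ for all $h>0$.

If $v\in H^1$, then $\omega(h)\le2h\|v'\|$. Hence case (a) of the introduction has $s=\gamma=1$, and case (b) has $s=1$, $\tau=\gamma=\infty$.

**The Root-Density Estimator:** As is common in this model (see Marron and Padgett (1987)), we compare $\hat F$ with a sum of independent terms,

$$\tilde F(A)=\sum_{i=1}^n\delta_i\,c(Z_i)\,1\{Z_i\in A\cap[0,t_n]\}.$$

Its mean $F_0$ is the restriction of $F$ to $[0,t_n]$. Let $\Delta=d_H^2(\hat F,\tilde F)$, and define $\tilde V(h)$ as $\hat V(h)$ with $\tilde F$ in place of $\hat F$. For a cell $I$ meeting $[0,t_n]$, let $c_I^-$ and $c_I^+$ be the infimum and supremum of $c$ on $I\cap[0,t_n]$. Since $c$ is nondecreasing and $y(t_n)\ge1$,

$$1/n\le c\le\varepsilon_n\ \text{ on }[0,t_n],\qquad\sum_I(c_I^+-c_I^-)\le\varepsilon_n. \tag{3.1}$$

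For two measures, put

$$D_I=\sup_t|(\mu-\nu)(I\cap[0,t])|,\qquad\chi_h(\mu,\nu)=\sum_{I\in\mathcal P_h}\frac{D_I^2}{D_I+\nu(I)},$$

with $0/0=0$, and let $\chi(h)=\chi_h(\tilde F,F_0)$. Let $\mathcal L_h$ consist of the nonnegative $g\in L_2$ with $g(x)\le e^{|x-t|/h}g(t)$ for all $x,t$. Finally, put

$$b(h)=\inf_{g\in\mathcal L_h}\|g-v\|^2,\qquad\Gamma=\int\min(1,1/y)\,dF.$$

Two consequences of Section 4 will be used repeatedly.

(i) Lemma 4.1, applied along the chain $\hat F,\tilde F,F_0,F$, gives $\|w_{\hat F}-w_F\|_h^2\le C\{\Delta+\chi(h)+\varepsilon_n\}$. Normalization at most doubles the distance to the unit vector $v$. So, by Lemma 4.2,

$$\|u_h-v\|^2\le C\{\omega(h)^2+\Delta+\chi(h)+\varepsilon_n\}. \tag{3.2}$$

(ii) By Lemmas 4.2-4.5,

$$E\{\Delta+\chi(h)+\tilde V(h)\}+\varepsilon_n\le C\{V(h)+b(h)\}\le C\mathcal R_n(h). \tag{3.3}$$

**Theorem 3.4:** For every $f$, $G$, $n\ge1$ and $h>0$,

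$$C^{-1}\mathcal R_n(h)\le E\|u_h-v\|^2+\varepsilon_n\le C\mathcal R_n(h).$$

If $n\ge2$, then $\|u_h-v\|^2\le C\{\mathcal R_n(h)+\varepsilon_n\log^2n\}$ with probability at least $1-Cn^{-2}$.

*Proof.* The upper bounds follow from (3.2), (3.3) and Lemmas 4.4 and 4.5. For the lower bound, we show that $u_h$ must reproduce the fluctuations of the data on cells of length comparable to $h$.

Write $u=u_h$, $\rho=E\|u-v\|^2$, $V=V(h)$ and $\bar u=w_F/\|w_F\|$. Since $u\in\mathcal L_h$, we have $b(h)\le\rho$. Also

$$u-\bar u=\{w_{\hat F}-w_F+(\|w_F\|-\|w_{\hat F}\|)u\}/\|w_F\|,$$

where $\|u\|_h^2\le2$ and $\|w_F\|^2\ge1/2$. Thus (i) and (ii) give

$$E\|u-\bar u\|_h^2\le C(V+\rho). \tag{3.5}$$

By Markov's inequality, some realization $u_*$ of $u$ satisfies $\|u_*-v\|^2\le3\rho$ and $\|u_*-\bar u\|_h^2\le C(V+\rho)$. Fix it, and write $u_*=w_\nu$, where $\nu$ is a nonrandom measure. For $z=u-u_*$ we have $E\|z\|^2\le8\rho$ and $E\|z\|_h^2\le C(V+\rho)$.

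*Step 1: reduction to regular cells.* Let $\ell=h/K$, where $K\ge1$ is chosen later. Constants depending on $K$ are written $C_K$. For $J\in\mathcal P_\ell$, let $\Delta_J$ be the contribution of $J$ to $\Delta$, and put

$$\rho_J=E\|u-v\|_J^2+\|u_*-v\|_J^2+E\Delta_J.$$

By Lemma 4.4, $\sum\rho_J\le4\rho+C\Gamma$. Call $J$ regular if $J\subset[0,t_n]$, $c_J^+\le2c_J^-$ and $\rho_J<F(J)/400$. By (3.1), cells violating one of the first two conditions contribute at most $4\varepsilon_n\le4\Gamma$ to $V(\ell)$. Cells violating the third contribute at most $400\sum\rho_J$. Hence

$$V(\ell)\le C(\rho+\Gamma)+\sum_{J\text{ regular}}\min\{F(J),c_J^+\}. \tag{3.6}$$

*Step 2: a fluctuating statistic.* Fix a regular $J$, and let $p=F(J)$. On $J$, the function $u_*$ varies by a factor of at most $e$. Every subinterval $J'$ of length $\ell/5$ therefore satisfies

$$F(J')^{1/2}\ge\{0.95/(e\sqrt5)-0.05\}\sqrt p\ge\sqrt p/10.$$

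Take smooth $\psi_1,\psi_2$ with values in $[0,1]$, supported inside the left and right halves of $J$. Let each equal one on an interval of length $\ell/5$, with $|\psi_i'|\le C/\ell$ and $|\psi_i''|\le C/\ell^2$. Set

$$\psi=\pm p^{-1}\Big(\psi_1\int\psi_2\,dF-\psi_2\int\psi_1\,dF\Big),$$

with the sign chosen so that $\int\psi\,d\nu\le0$. Then $|\psi|\le1$, $\int\psi\,dF=0$, and $|\psi|\ge1/100$ on an interval $J'$ with $F(J')\ge p/100$.

The variable $A=\int\psi\,d\tilde F$ is a sum of independent centered terms. The number $N'$ of uncensored observations in $J'$ is binomial, with mean $m\ge p/(100c_J^+)$. Hölder's inequality and $EN'^2\le m+m^2$ give $E\sqrt{N'}\ge m/\sqrt{1+m}$. By the Marcinkiewicz-Zygmund inequality, $E|A|\ge C^{-1}c_J^-E\sqrt{N'}$. Thus

$$\big(p\min\{p,c_J^+\}\big)^{1/2}\le CE|A|=2C\,EA_+. \tag{3.7}$$

*Step 3: comparison with the estimator.* Write $\hat F=\|w_{\hat F}\|^2\mu$, with $\mu=0$ if $\hat F=0$, so that $u=w_\mu$. Since $\|w_{\hat F}\|\le1$ and $\int\psi\,d\nu\le0$,

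$$A_+\le|\tilde F-\hat F|(J)+\Big|\int\psi\,d(\mu-\nu)\Big|.$$

By the Cauchy-Schwarz inequality, the total variation term has mean at most $2\sqrt{p\rho_J}+\rho_J\le3\sqrt{p\rho_J}$. For the other term, (2.1) and integration by parts give

$$\int\psi\,d(\mu-\nu)=\langle u,\psi u\rangle_h-\langle u_*,\psi u_*\rangle_h=\int\psi z\,\frac{d\mu}u+\int\psi z\,\frac{d\nu}{u_*}-h^2\int z(\psi''u_*+2\psi'u_*').$$

By Lemma 4.1(a), this is at most $C_K\sqrt h\,\sup_J|z|\,(\|u\|_J+\|u_*\|_J)$ in absolute value. Both $E\|u\|_J^2$ and $\|u_*\|_J^2$ are at most $4p$. So (3.7) yields

$$\min\{p,c_J^+\}\le C\rho_J+C_K\,hE\sup_Jz^2.$$

*Step 4: summation.* From $\sup_Jz^2\le\ell^{-1}\int_Jz^2+2\int_J|zz'|$ we get $h\sum_J\sup_Jz^2\le(K+2)\|z\|\,\|z\|_h$. Therefore (3.6) gives

$$V(h/K)\le C_1(\rho+\Gamma)+C_K\sqrt{\rho(V+\rho)},$$

where $C_1\ge1$ does not depend on $K$. Lemma 4.3 gives $\Gamma\le K\varepsilon_n+5\rho+32V(h/K)/K$. Take $K=64C_1$ and absorb the last term on the left. Since $V\le V(h/K)$, we obtain $V\le C(\rho+\varepsilon_n+\sqrt{\rho V})$, and hence $V\le C(\rho+\varepsilon_n)$. Finally, Lemma 4.2 and (3.5) give

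$$\omega(h)^2\le C\|\bar u-v\|^2\le C(\rho+V).\qquad\square$$

The term $\varepsilon_n$ cannot be deleted from the lower bound. Take $Y_i=1$ and $h=4/\pi$. Let $v$ be proportional to the function equal to $\cos(t/h)$ on $[0,1]$ and to $2^{-1/2}e^{-(t-1)/h}$ thereafter. For large $n$ we have $t_n=1$, $\hat F=\tilde F$ and $\tilde V(h)\le1/n$. Since $v-h^2v''=2v1_{[0,1]}$ and $v'(0)=0$, we have $v=\sqrt2\,w_{F_0}$. Lemmas 4.1(c) and 4.5(a) then give $E\|u_h-v\|^2=O(1/n)$, whereas $V(h)\ge S(1)>0$.

We turn to the data-based bandwidth.

**Theorem 3.8:** There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and every $f$, $G$ and $n\ge1$,

$$E\|u_{\hat h}-v\|^2\le C\kappa\inf_{h>0}\mathcal R_n(h)\le C\kappa\Big\{\inf_{h>0}E\|u_h-v\|^2+\varepsilon_n\Big\}.$$

If $n\ge2$, then $\|u_{\hat h}-v\|^2\le C\kappa\{\inf_h\mathcal R_n(h)+\varepsilon_n\log^2n\}$ with probability at least $1-Cn^{-2}$.

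*Proof.* The quantity $\hat V(h)^{1/2}$ is a norm of the vector $(\hat F\{t\}^{1/2})_t$, dominated by the Euclidean norm. Hence $|\hat V(h)^{1/2}-\tilde V(h)^{1/2}|\le\Delta^{1/2}$. Let $\zeta=\zeta_0+\Delta+\varepsilon_n$, with $\zeta_0$ from Lemma 4.5(c). By (3.2),

$$\|u_h-v\|^2\le C_2\{\omega(h)^2+\hat V(h)+\zeta\}\qquad\text{for all }h\in\mathcal H,$$

with an absolute $C_2\ge1$. On $\mathcal H$, the function $\omega$ is nondecreasing and $\hat V$ is nonincreasing. Thus, for $h'\le h$,

$$\|u_h-u_{h'}\|^2\le4C_2\{\omega(h)^2+\hat V(h')+\zeta\}.$$

With $\kappa_0=4C_2$, this gives $\mathrm{Cr}(h)\le\kappa\{\omega(h)^2+\hat V(h)+\zeta\}$. By (2.3),

$$\|u_{\hat h}-u_h\|^2\le\mathrm{Cr}(\hat h)+\mathrm{Cr}(h)\le2\mathrm{Cr}(h)+1/n.$$

Consequently $\|u_{\hat h}-v\|^2\le C\kappa\{\omega(h)^2+\tilde V(h)+\zeta\}$ for each $h\in\mathcal H$. Rounding an arbitrary $h$ down to $\mathcal H$ at most doubles $\mathcal R_n(h)$. Now apply (3.3), Lemmas 4.4 and 4.5, and Theorem 3.4. $\square$

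We have not tried to find a small value of $\kappa_0$. From now on $\kappa\ge\kappa_0$ is fixed. The next result shows that the additive term disappears under light censoring, and in particular for complete data.

**Corollary 3.9:** (a) If $\bar G(X_1)>0$ a.s., then $E\|u_{\hat h}-v\|^2\to0$.

(b) Under B2, $\varepsilon_n\le(B/n)^{1/(1+1/\gamma)}$. If moreover $\gamma>4$ and $n\ge n_0(\gamma,B)$, then $E\|u_h-v\|^2\ge C^{-1}\mathcal R_n(h)$ for all $h$, and

$$E\|u_{\hat h}-v\|^2\le C\kappa\inf_{h>0}E\|u_h-v\|^2.$$

*Proof.* For (a), $V(h)\to0$ for fixed $h$ by dominated convergence, and $\omega(h)\to0$ as $h\to0$.

Under B2, $S(t)^{1/\gamma}\le B\bar G(t)$ wherever $S(t)>0$. Hence $S(t)^{1+1/\gamma}\le B/n$ for $t>t_n$, which bounds $\varepsilon_n$. For the rest of (b) it suffices to show that always $\mathcal R_n(h)\ge C^{-1}n^{-4/5}$.

The set $A=\{f>1/(nh)\}$ has Lebesgue measure at most $nhV(h)$, and $F(A^c)\le V(h)$. Let $k=\lceil n^{1/5}\rceil$, and let $g$ be the smoothing of $v$ in the proof of Lemma 4.2, at scale $kh$. Then $g^2\le2/(kh)$ and $\|g-v\|\le\omega(kh)\le k^2\omega(h)$. Thus

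$$1\le\|v\|_{A^c}+\|g\|_A+\|g-v\|\le\sqrt{V(h)}+\sqrt{2nV(h)/k}+k^2\omega(h)\le Cn^{2/5}\mathcal R_n(h)^{1/2}.\qquad\square$$

**Theorem 3.10:** Let $r_n=n^{-1/(1+1/(2s)+1/\tau+1/\gamma)}$.

(a) Under B1-B3, $E\|u_{\hat h}-v\|^2\le C\kappa(1+B^2)r_n$, and $\|u_{\hat h}-v\|^2=O(r_n)$ a.s. The same holds for the deterministic bandwidth $h=r_n^{1/(2s)}$.

(b) If $B\ge B_0(\tau,\gamma)$, then for every $n$ and every estimator $\check v$ there is a pair $(f,G)$ satisfying B1-B3 with $E\|\check v-v\|^2\ge r_n/8$. This remains true if $G$ is known.

*Proof.* Put $m=r_n$, $T=m^{-1/\tau}$ and $q=m^{1/\gamma}$.

(a) Outside a set of $F$-measure at most $2m$, we have $t\le BT$ and $1/\bar G(t)\le B/q$. Hence

$$\mathcal R_n(h)\le B^2h^{2s}+2m+B^2T/(nhq),$$

and the right side equals $2(1+B^2)m$ at $h=m^{1/(2s)}$. By Corollary 3.9(b), $\varepsilon_n\log^2n=o(r_n)$. Apply Theorems 3.4 and 3.8 and the Borel-Cantelli lemma.

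(b) We use the hypercube method of Assouad (1983). Let $Y_1=\infty$ with probability $q$, and $Y_1=1$ otherwise. Note that $nqm=Tm^{-1/(2s)}\ge1$, and let $k=\lceil2nqm\rceil$. Divide $[T,2T]$ into intervals $J_{j,0},J_{j,1}$, $1\le j\le k$, of length $\ell=T/(2k)\ge m^{1/(2s)}/6$.

Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and $\|\varphi\|=1$. Let $\varphi_{j,i}$ be its rescaled copy on $J_{j,i}$, of unit norm. For $\theta\in\{0,1\}^k$ put

$$v_\theta=\sqrt{1-m}\,\varphi+\sqrt{m/k}\,\sum_j\varphi_{j,\theta_j}.$$

Under the density $v_\theta^2$, we have $EX_1^\tau\le1+2^\tau$ and $E\bar G(X_1)^{-\gamma}\le2$. For infinite exponents we have $X_1\le2$ and $\bar G=1$, respectively. Also

$$\omega(h)\le C\min(1,h^2)+C\sqrt m\min(1,h^2/\ell^2)\le Ch^s.$$

So B1-B3 hold for large $B$.

Changing one coordinate $\theta_j$ changes the law of the sample by at most $nqm/k\le1/2$ in total variation. Under the uniform prior, any guess of $\theta_j$ therefore errs with probability at least $1/4$. Guess the value whose root-density is nearer to $\check v$ on $J_{j,0}\cup J_{j,1}$. The two candidates are at squared distance $2m/k$, so an error entails a loss of at least $m/(2k)$ on that set. Summing over $j$ gives $m/8$. $\square$

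**The Density, Distribution, and Hazard Function Estimators:** Let $f_n=u_{\hat h}^2$, $F_n(t)=\int_0^tf_n$, and estimate the hazard rate $f/S$ by $f_n/(1-F_n)$.

**Corollary 3.11:** Under B1-B3, $\|f_n-f\|_1$ and $\|F_n-F\|_\infty$ are $O(r_n^{1/2})$ a.s. So is the $L_1[0,T]$ error of the hazard estimator, for any $T$ with $S(T)>0$.

*Proof.* We have $\|F_n-F\|_\infty\le\|f_n-f\|_1\le2\|u_{\hat h}-v\|$. Once $\|f_n-f\|_1\le S(T)/2$, the hazard error is at most $4\|f_n-f\|_1/S(T)^2$. $\square$

## 4. Auxiliary Lemmas

Besides classical inequalities, we use the following published results.

R1 (see Gill (1983)): $M=N-\int R\,dF/S$ is a martingale with predictable variation $\int R\,dF/S$. Let $L(t)=1\{R(t)>0\}\hat S(t-)/S(t)$, and let $L^*$ be $\hat S/S$ stopped at $\max Z_i$. Then $L^*(t)=1-\int_0^t(L/R)\,dM$. In particular $EL^*(t)\le1$, and $L(t)\le L^*(t)$ a.s. for each $t$.

R2 (see van de Geer (1995)): Let $W$ be a martingale starting at zero, with jumps bounded by $a$ and predictable variation bounded by $\sigma^2$. Then $P(\sup|W|>x)\le2\exp\{-x^2/(2\sigma^2+2ax)\}$.

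R3 (Talagrand's inequality; see Massart (2000)): Let $O_i$ be independent, and let $Z=\sup_g|\sum_i\{g(O_i)-Eg(O_i)\}|$ over a countable class with $|g|\le a$ and $\sum_iEg(O_i)^2\le\sigma^2$. Then $P\{Z>2EZ+C(\sigma\sqrt x+ax)\}\le e^{-x}$.

R4 (Boucheron, Lugosi and Massart (2000)): Let $Z\ge0$ be a function of independent variables. Suppose that there are $Z^{(i)}$, not depending on the $i$th variable, with $0\le Z-Z^{(i)}\le1$ and $\sum_i(Z-Z^{(i)})\le Z$. Then $P(Z>2EZ+2x)\le e^{-x}$ and $P(Z<EZ/2)\le e^{-EZ/8}$.

The first two lemmas are deterministic. Comparing the unnormalized estimator with its population version through the Euler equation is the approach of Eggermont and LaRiccia (1999). Lemma 4.1(a), (b) and the upper bound on the bias in Lemma 4.2 are adaptations of it.

**Lemma 4.1:** Positive solutions of (2.1), together with $w_0=0$, have the following properties.

(a) $w_\mu\in\mathcal L_h$, $|w_\mu'|\le w_\mu/h$, and $|\mu|/2\le\|w_\mu\|^2\le\|w_\mu\|_h^2=|\mu|$. For every interval $I$ of length at most $h$,

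$$\int_I\frac{d\mu}{w_\mu}\le Ch\inf_Iw_\mu,\qquad\mu(I)\le Ch\inf_Iw_\mu^2.$$

(b) $\|w_\mu-w_\nu\|_h\le d_H(\mu,\nu)$.

(c) $\|w_\mu-w_\nu\|_h^2\le C\chi_h(\mu,\nu)$.

*Proof.* (a) Taking $\eta=k_h(x,\cdot)$ gives $w_\mu(x)=\int k_h(x,t)\,d\mu(t)/w_\mu(t)$. Each $k_h(\cdot,t)$ belongs to $\mathcal L_h$, and $k_h(x,t)\ge1/(2eh)$ for $|x-t|\le h$. These facts give the local bounds. Taking $\eta=w_\mu$ gives the norms.

(b) Here and in (c) we may assume $\mu,\nu\ne0$, by (a). Put $z=w_\mu-w_\nu$. Then

$$\|z\|_h^2=\int\frac z{w_\mu}d\mu-\int\frac z{w_\nu}d\nu=|\mu|+|\nu|-\int\frac{w_\nu}{w_\mu}d\mu-\int\frac{w_\mu}{w_\nu}d\nu.$$

The last two integrals add up to at least $2\int\sqrt{d\mu\,d\nu}$.

(c) On $I\in\mathcal P_h$, let $w=w_\mu$ if $\mu(I)\ge\nu(I)$, and $w=w_\nu$ otherwise. Since $z/w_\mu\le z/w_\nu$, the contribution of $I$ to the middle expression above is at most $\int_I(z/w)\,d(\mu-\nu)$. Integration by parts bounds this by

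$$D_I\Big\{\sup_I|z/w|+\int_I|(z/w)'|\Big\}\le\frac{2D_I}{\inf_Iw}\int_I\big(|z'|+|z|/h\big)\le\frac{CD_I}{\sqrt h\,\inf_Iw}\Big\{\int_I(z^2+h^2z'^2)\Big\}^{1/2}.$$

By (a), $Ch\inf_Iw^2\ge\max\{\mu(I),\nu(I)\}\ge\{D_I+\nu(I)\}/2$. Summing over $I$ gives $\|z\|_h^2\le C\chi_h(\mu,\nu)^{1/2}\|z\|_h$. $\square$

The next lemma identifies the bias, and shows that normalization cannot cancel it.

**Lemma 4.2:** Let $\bar u=w_F/\|w_F\|$. Then $b(h)^{1/2}\le\|w_F-v\|\le2\omega(h)$ and $\omega(h)\le C\|\bar u-v\|$.

*Proof.* Let $g$ be the convolution of $v$ with the kernel $(h-|t|)_+/h^2$. Then $g\ge0$, $g'(0)=0$, $h^2g''=\nabla_hv$ and $\|g-v\|\le\omega(h)/2$. Let $w$ solve (2.1) for the measure with density $g^2$, and put $z=w-g$. Then

$$\|z\|_h^2=\int zg^2/w-\int zg+h^2\int zg''=-\int z^2g/w+\int z\nabla_hv\le\omega(h)\|z\|.$$

Lemma 4.1(b) gives $\|w_F-w\|\le\|v-g\|$. The first assertion follows from the triangle inequality and $w_F\in\mathcal L_h$.

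For the second, put $\beta=\|w_F\|^{-2}\in(1,2]$ and $\theta=\sqrt{\beta-1}$. By (2.1), the even extension of $\bar u$ has a locally absolutely continuous derivative and satisfies

$$h^2\bar u''+\theta^2\bar u=r,\qquad\text{where }r=\beta(\bar u^2-v^2)/\bar u.$$

For $J=[t,t+h]$, Lemma 4.1(a) gives $\|\bar u+v\|_J\le C\sqrt h\inf_J\bar u$. Hence $\bar r(t)=h^{-1}\int_J|r|$ is at most $Ch^{-1/2}\|\bar u-v\|_J$, and so $\|\bar r\|_{\mathbb R}\le C\|\bar u-v\|$.

Integrating by parts over half a period gives

$$\bar u(t)+\bar u(t+\pi h/\theta)=\frac1{\theta h}\int_0^{\pi h/\theta}\sin(\theta x/h)\,r(t+x)\,dx.$$

Since $\bar u>0$, it follows that $\bar u(t)\le\theta^{-1}\sum_{0\le j<\pi/\theta}\bar r(t+jh)$. Taking norms yields $\theta^2\le C\|\bar u-v\|$. For $a\le h$,

$$|\nabla_a\bar u(t)|\le h\int_{t-h}^{t+h}|\bar u''|\le\bar r(t-h)+\bar r(t)+C\theta^2\bar u(t).$$

Thus $\|\nabla_av\|\le\|\nabla_a\bar u\|+4\|\bar u-v\|\le C\|\bar u-v\|$. $\square$

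We now bound $\Gamma$, which will be seen to control the cost of not knowing $G$.

**Lemma 4.3:** For $h>0$ and $K\ge1$, we have $F\{y<K\}\le K\varepsilon_n$ and

$$\varepsilon_n\le\Gamma\le5b(h)+32V(h),\qquad\Gamma\le K\varepsilon_n+5b(h)+32V(h/K)/K.$$

*Proof.* If $y(t)<K$ and $t\le t_n$, then $S(t)=c(t)y(t)\le K\varepsilon_n$. If $t>t_n$, then $S(t)\le\varepsilon_n$. Since $S(X_1)$ is uniform, the first claim follows. Also $\Gamma\ge F\{y<1\}=\varepsilon_n$.

For $g\in\mathcal L_h$ we have $\int_t^\infty g^2\ge hg(t)^2/2$. So $hg(t)^2\ge8S(t)$ implies $\|g-v\|^2\ge S(t)$, and the set of such $t$ has $F$-measure at most $\|g-v\|^2$. Also $F\{v>2g\}\le4\|g-v\|^2$. Outside these two sets, $f/y=cf/S\le32c/h$. Hence

$$\int\min(1/K,1/y)\,dF\le5b(h)+32V(h/K)/K.$$

Take $K=1$ for the first upper bound, and add $F\{y<K\}$ for the second. $\square$

**Lemma 4.4:** $E\Delta\le C\Gamma$. For $n\ge2$, $P(\Delta>C\varepsilon_n\log^2n)\le Cn^{-2}$.

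*Proof.* Put $Q=R/y$. At an uncensored observation in $[0,t_n]$, the masses of $\hat F$ and $\tilde F$ are $cL/Q$ and $c$. Thus

$$\Delta=\int_{[0,t_n]}c\,(\sqrt{L/Q}-1)^2dN+\hat F(t_n,\infty).$$

On $[0,t_n]$ the compensator of $N$ is $\int(Q/c)\,dF$. The compensator of $\hat F$ is $\int L\,dF$, and $EL\le1$. Therefore

$$E\Delta\le\int_0^{t_n}E(\sqrt L-\sqrt Q)^2dF+\varepsilon_n.$$

Fix $t\le t_n$ and write $y=y(t)$. Clearly $E(\sqrt{Q(t)}-1)^2\le1/y$. On $[0,t]$ define

$$W=\int1\{Q\ge1/2,\ L\le2\}\,(L/R)\,dM.$$

Its jumps are at most $4/y$ in size, and its predictable variation is at most $8\int_0^tc\,dF/S^2\le8/y$. The process $Q$ is a martingale in its own filtration. For $0<a\le1/2$, Doob's inequality with the binomial Chernoff bound, and R2, show that the event

$$\Omega(t,a)=\Big\{\sup_{[0,t]}|Q-1|\le a,\ \sup_{[0,t]}|W|\le a\Big\}$$

fails with probability at most $4e^{-ya^2/24}$.

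On this event $L^*=1-W$ throughout $[0,t]$. Indeed, the two agree up to and including the first time that $L^*\ge2$, and $|W|\le1/2$ excludes such a time. In particular $|L-1|\le a$ on $[0,t]$.

Let $\Omega=\Omega(t,1/2)$. Since $EL^*(t)\le1=E\{1-W(t)\}$, we have $E[L^*(t);\Omega^c]\le E[1-W(t);\Omega^c]$. Hence

$$E(\sqrt{L(t)}-1)^2\le EW(t)^2+E[2-W(t);\Omega^c]\le2EW(t)^2+3P(\Omega^c)\le C/y.$$

This proves the bound on $E\Delta$.

Next put $y_k=288\cdot2^k\log n$. For those $k\ge0$ with $y_k\le n$, let $s_k=\max\{t:y(t)\ge y_k\}$. With probability at least $1-Cn^{-2}$, all the events $\Omega(s_k,2^{-1-k/2})$ occur. Then, wherever $y\ge y_0$,

$$c(\sqrt{L/Q}-1)^2\le C\varepsilon_n(\log n)/y\le C\varepsilon_n(\log n)/R.$$

As $\int dN/R\le1+\log n$, this region contributes at most $C\varepsilon_n\log^2n$ to $\Delta$.

The remaining half-line $A=\{y<y_0\}$ contributes at most $\hat F(A)+\tilde F(A)$, and $F(A)\le y_0\varepsilon_n$ by Lemma 4.3. On the same events $\hat F(A)\le\hat S(s_0-)\le\frac32F(A)$; if $y_0>n$, use $F(A)=1$ instead. Finally, $\tilde F(A)$ is a sum of independent terms in $[0,\varepsilon_n]$, with mean at most $F(A)$. By Chernoff's bound it exceeds $2F(A)+2\varepsilon_n\log n$ with probability at most $n^{-2}$. $\square$

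The last lemma shows that the largest jumps control the noise simultaneously for all dyadic bandwidths.

**Lemma 4.5:** Let $U(h)=E\tilde V(h)$ and $x\ge1$.

(a) $E\chi(h)\le36U(h)$, and $U(h)\le C\{V(h)+b(h)\}$.

(b) Each of $\chi(h)$ and $\tilde V(h)$ exceeds $C\{U(h)+\varepsilon_nx\}$ with probability at most $e^{-x}$.

(c) For an absolute $C_0$, the variable $\zeta_0=\sup_{h\in\mathcal H}\{\chi(h)-C_0\tilde V(h)\}_+$ satisfies $P(\zeta_0>C\varepsilon_nx)\le Ce^{-x/8}$.

*Proof.* Let $p_I=F_0(I)$ and $\phi(D,p)=D^2/(D+p)$. The function $\phi$ increases in $D$, and it is subadditive in $(D,p)$ by the Cauchy-Schwarz inequality. Only the finitely many cells meeting $[0,t_n]$ contribute to the sums below.

(a) Fix $I$. Let $\xi_i$ be the contribution of observation $i$ to $\tilde F(I)$, and put $m=E\max_i\xi_i$. These values of $m$ add up to $U(h)$. Since $P(\max_{j\ne i}\xi_j\le2m)\ge1/2$, independence gives

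$$m\ge\sum_iE\big[\xi_i;\ \xi_i>2m,\ \max_{j\ne i}\xi_j\le2m\big]\ge\tfrac12\sum_iE[\xi_i;\ \xi_i>2m].$$

Split $D_I\le D'+D''$, where $D'$ is the centered supremum for the terms $\xi_i\le2m$, and $D''$ is that for the others. Then $ED''\le4m$. Symmetrization and Doob's inequality give

$$ED'^2\le16\sum_iE[\xi_i^2;\ \xi_i\le2m]\le32mp_I.$$

For $p_I>0$ we have $\phi(D_I,p_I)\le D'^2/p_I+D''$, which has mean at most $36m$. This proves the first bound.

Next, $m\le\min(p_I,c_I^+)$, so (3.1) gives $U(h)\le\varepsilon_n+\sum_I\min(p_I,c_I^-)$. For $g\in\mathcal L_h$ we have $\|g\|_I^2\le e^2h\inf_Ig^2$. Hence

$$\min(p_I,c_I^-)\le2\|g-v\|_I^2+C\int_I\min(g^2,c/h)\le C\|g-v\|_I^2+C\int_I\min(f,c/h).$$

Sum over $I$, and bound $\varepsilon_n$ by Lemma 4.3.

(b) Let $r=U(h)+\varepsilon_nx$ and

$$Z=\sup\Big\{\sum_I\theta_ID_I:\ 0\le\theta_I\le1,\ \sum_I\theta_I^2p_I\le r\Big\}.$$

This is the supremum of $\int\psi\,d(\tilde F-F_0)$ over the functions $\psi=\sum_I\pm\theta_I1_{I\cap[0,t_I]}$, with rational $\theta_I$ and $t_I$. By (3.1), R3 applies with $a=\varepsilon_n$ and $\sigma^2=\varepsilon_nr$.

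For $0\le\theta\le1$ we have $\theta D\le\theta^2p+2\phi(D,p)$, as is seen by treating $D\le\theta p$ and $D>\theta p$ separately. Hence $EZ\le r+2E\chi(h)\le73r$, and $Z\le Cr$ with probability at least $1-e^{-x}$.

If $\chi(h)>r$, the choice $\theta_I=\{r/\chi(h)\}^{1/2}D_I/(D_I+p_I)$ is admissible, and gives $Z\ge\{r\chi(h)\}^{1/2}$. Thus $\chi(h)\le\max(r,Z^2/r)$, which proves the claim for $\chi(h)$.

Deleting one term of $\tilde F$ lowers $\tilde V(h)$ by at most $\varepsilon_n$, and these decrements add up to at most $\tilde V(h)$. So R4 applies to $\tilde V(h)/\varepsilon_n$ and gives the other claim.

(c) Splitting a cell cannot decrease $\tilde V$. Nor can it decrease $\chi$, since $D_I$ and $\phi$ are subadditive. Both are therefore monotone on $\mathcal H$.

For $k\ge0$, consider the $h\in\mathcal H$ with $2^kx\varepsilon_n<U(h)\le2^{k+1}x\varepsilon_n$. For each of them, (b) and R4 give

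$$P\{\chi(h)>C2^kx\varepsilon_n\}\le e^{-2^kx},\qquad P\{\tilde V(h)<2^{k-1}x\varepsilon_n\}\le e^{-2^kx/8}.$$

Each of these two families of events is nested, so the same bounds hold for their unions over $h$. Likewise, $\chi(h)\le Cx\varepsilon_n$ simultaneously for all $h\in\mathcal H$ with $U(h)\le x\varepsilon_n$, except with probability at most $e^{-x}$. Summation over $k$ completes the proof. $\square$
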